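# HOW LONG DOES A MOVING AVERAGE RULE HOLD A STOCK? SHARP BOUNDS AND NOISE DEPENDENT TRADING RATES FOR RANDOM WALK PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the $m$-day moving average rule can keep a stock when daily log returns are independent and identically distributed. If the returns are symmetric about a nonpositive number, the mean holding time is at most $m+1$, and this constant is best possible for every $m$. No moment condition is needed. The bound also holds for the mean remaining life of a position of any age, and for every rule of memory $m$ that never holds on both a window of returns and its mirror image. For rules that always hold one of $d$ exchangeable stocks and treat them alike, the sharp bound is $d(m+1)/(2(d-1))$. For the moving average of log prices, with atomless returns symmetric about zero, we express the mean holding time, up to absolute constants, through the ratio of the $\ell^1$ and $\ell^2$ norms of a window. Its infimum over these laws is asymptotic to $\sqrt{2\pi m/3}$.

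## 1. Introduction.

The moving average rule is among the oldest devices for timing a sale. The investor owns the stock while its price exceeds the average of the preceding $m$ closes, and stays out otherwise. Bao, Belu, Gershon, Liu, Yin, and Zhang [3] took this rule, with $m=10$, as a benchmark for selling thresholds computed by stochastic approximation. On 91 NASDAQ stocks, the thresholds kept a position for 44 to 50 days on average, while the moving average kept it for 8 to 11 days. The gap led them to compare the methods by gain per holding day.

The short holding times appeared in rising and falling markets alike. This suggests a question. How much of the holding time is decided by the distribution of the returns, and how much is forced by the length of the window? We answer it for random walk prices.

The Gaussian case is well understood. A centered stationary Gaussian sequence with lag-one correlation $\varrho$ keeps its sign for $\pi/\arccos\varrho$ steps on average [6]. A linear filter of length $m$ applied to white noise has $\varrho\le\cos(\pi/(m+1))$, an inequality going back to Fejér. Together these give the bound $m+1$ for linear rules and centered Gaussian returns; see Wildi [13, Propositions 1 and 2]. Gaussian switching models with short averages are treated in [1].

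Less is known for general distributions. For the sum of two consecutive symmetric variables with a density, the sign process is distribution free [8]. The decay rate of the probability that a moving average stays positive is studied in [2]. For an arbitrary rule that is invested half of the time, independence of disjoint windows bounds the mean holding time by $2m$. For even $m$, the inequality of [4], applied to every $(m/2)$th position, improves this to $m/(2-\sqrt2)\approx1.71m$. A close relative of our problem is the crossing of zero by a symmetric random walk, whose probability at step $n$ lies between constant multiples of $1/n$ and $1/\sqrt n$ [10].

We show that the Gaussian bound $m+1$ requires neither normality nor linearity, but only symmetry (Theorem 3.1). An example in Section 5.2 shows that arguments ignoring symmetry cannot go below about $1.44m$. We then obtain the sharp bound for rotation among exchangeable stocks (Theorem 3.3). For the moving average of log prices, we find the order of the holding time uniformly over atomless laws symmetric about zero (Theorem 3.5). We also find the asymptotically largest trading rate over all atomless laws (Theorem 3.7).

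The first two proofs close a finite stretch of returns into a cycle with a twist. Counting along cycles is a familiar device for sliding windows and de Bruijn graphs (see, e.g., [7]), and for binary sequences the twisted cycle is the complemented cycling register [5]. The last two proofs use an anti-concentration inequality of Söze [11].

Section 2 describes the rules. Section 3 contains the main results and their proofs. Section 4 sets them beside the figures of [3], and Section 5 discusses regime switching and skewed returns.

## 2. Trading Rules.

### 2.1. Rules for a Single Stock.

Let $S_t$ be the closing price on day $t\in\mathbb Z$, and put $X_t=\ln S_t$ and $\xi_t=X_t-X_{t-1}$. The sequence $\{\xi_t\}$ is always stationary. A *rule of memory $m$* is a Borel set $A\subset\mathbb R^m$. The position after the close of day $t$ is

$$I_t=\mathbf 1\{(\xi_{t-m+1},\dots,\xi_t)\in A\}.$$

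Write $u_j=P(I_1=\dots=I_j=1)$. The *trading rate* is

$$c=P(I_0\ne I_1)=2(u_1-u_2).$$

Suppose that $u_1>0$ and $u_j\to0$, so that $c>0$. The *holding time* is $\tau=\min\{k\ge1:I_{k+1}=0\}$, under the law conditioned on a purchase $\{I_0=0,I_1=1\}$. Since $P(\tau\ge j)=(u_j-u_{j+1})/(u_1-u_2)$, we have

$$H:=E\tau=\frac{u_1}{u_1-u_2},\qquad E[\tau-k\mid\tau>k]=\frac{u_{k+1}}{u_{k+1}-u_{k+2}}. \tag{1}$$

For ergodic returns, $H$ is the long-run number of holding days per purchase.

There are two versions of the moving average rule. The *price rule* holds the stock when $S_t>m^{-1}\sum_{i=1}^mS_{t-i}$. The *log price rule* holds it when

$$Y_t:=\sum_{i=1}^m(X_t-X_{t-i})=\sum_{j=1}^m j\,\xi_{t-m+j}>0. \tag{2}$$

By the inequality of arithmetic and geometric means, the price rule holds the stock only if $Y_t>0$. Counting today's close in the average merely replaces $m$ by $m-1$.

For independent returns with common law $F$, we write $c_m(F)$ and $H_m(F)$ for the trading rate and mean holding time of the log price rule. Let $\mathcal S$ be the set of atomless laws symmetric about zero. If $F\in\mathcal S$, then $u_1=1/2$ and $H_m(F)=1/c_m(F)$.

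### 2.2. Rules for Several Stocks.

With $d\ge2$ stocks, $\xi_t$ takes values in $\mathbb R^d$. A *rotation rule of memory $m$* is a Borel map $f:(\mathbb R^d)^m\to\{1,\dots,d\}$. It holds stock $f_t=f(\xi_{t-m+1},\dots,\xi_t)$. An example is to hold the stock that stands highest relative to its moving average. The trading rate is $c=P(f_0\ne f_1)$, and the mean holding time is $1/c$. A permutation $\gamma$ of the stocks acts on $\mathbb R^d$ by $(\gamma x)_{\gamma(i)}=x_i$.

## 3. Memory, Noise, and Holding Times.

Below, $K$ is a positive absolute constant that may differ from one occurrence to the next.

### 3.1. Longest Holding Time: A Single Stock.

We use two conditions.

**(A1)** The $\xi_t$ are i.i.d., and their law $F$ is symmetric about a number $\mu$.

**(A2)** $u_1>0$, and if $(x_1,\dots,x_m)\in A$, then $(2\mu-x_1,\dots,2\mu-x_m)\notin A$.

The values of (2) on a window and on its mirror image add up to $\mu m(m+1)$. Hence, when $\mu\le0$, both moving average rules satisfy (A2), provided they hold the stock with positive probability.

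**THEOREM 3.1.** *Assume* (A1) *and* (A2). *Then $u_1\le1/2$ and*

$$u_{j+1}\le\frac m{m+1}\,u_j\qquad\text{for all }j\ge1. \tag{3}$$

*Consequently $H\le m+1$, and $E[\tau-k\mid\tau>k]\le m+1$ whenever $P(\tau>k)>0$. For each $F\in\mathcal S$, some rule satisfying* (A2) *has $H=m+1$. Moreover,*

$$\sup_{F\in\mathcal S}H_m(F)=m+1\qquad\text{for every }m\ge1. \tag{4}$$

**Proof.** (i) The set $A$ and its mirror image are disjoint and equally likely, so $u_1\le1/2$.

Fix $j$ and let $n=m+j$. Define a sequence of period $2n$ by

$$\tilde\xi_t=\xi_t\quad(1\le t\le n),\qquad \tilde\xi_{t+n}=2\mu-\tilde\xi_t\quad(t\in\mathbb Z).$$

Any $n$ consecutive terms contain each of $\xi_1,\dots,\xi_n$ exactly once, possibly reflected. They are therefore i.i.d. with law $F$.

Let $\tilde I_t$ be the positions computed from $\tilde\xi$. By (A2), $\tilde I_t\tilde I_{t+n}=0$ for all $t$. Thus every run of ones in $\tilde I$ has length at most $n$.

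Let $N$ count the $t\in\{1,\dots,2n\}$ for which $\tilde I_t=\dots=\tilde I_{t+j-1}=1$. Let $N'$ count those for which, in addition, $\tilde I_{t-1}=0$. Each of these events involves at most $n$ consecutive returns. Hence

$$EN=2n\,u_j,\qquad EN'=2n\,(u_j-u_{j+1}).$$

Now $N'$ is the number of runs of length at least $j$ in one period. A run of length $r\ge j$ contributes $r-j+1\le n-j+1=m+1$ to $N$. Therefore $N\le(m+1)N'$. Taking expectations gives (3), and the bounds on $\tau$ follow from (1).

(ii) Let $F\in\mathcal S$, and hold the stock when the return of largest modulus in the window is positive. Two consecutive windows cover $m+1$ days. They select different days exactly when the largest of the $m+1$ moduli comes first or last. This has probability $2/(m+1)$, a count familiar from [9]. The signs are fair, mutually independent, and independent of the moduli. Thus $c=1/(m+1)$ and $H=m+1$.

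(iii) Take $\xi_t=\varepsilon_te^{LU_t}$, with independent fair signs $\varepsilon_t$ and independent uniform variables $U_t$ on $[0,1]$. As $L\to\infty$, the position of the log price rule converges almost surely to that of the rule in (ii), which does not depend on $L$. This proves (4). □

In particular, a linear filter of length $m$, applied to i.i.d. noise symmetric about zero, stays positive for $j$ steps with probability at most $\frac12(m/(m+1))^{j-1}$. For $m=2$ the ratio is $2/3$, whereas the exact decay rate for equal weights and noise with a density is $2/\pi$ [8]. For $m\ge2$, we claim sharpness of (3) only at $j=1$.

**COROLLARY 3.2.** *Assume* (A1).

(a) *Under* (A2), *suppose the stock is bought at a finite stopping time $s$ and sold at the first $t>s$ with $I_t=0$. Then $E(t-s)\le(3m+1)/2$.*

(b) *Let $g_t=g(\xi_{t-m+1},\dots,\xi_t)$ be a real-valued position, where $g$ changes sign under reflection about $\mu$. Then*

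$$E|g_1-g_0|\ge\frac2{m+1}E|g_0|,$$

*and the constant is best possible.*

**Proof.** (a) The positions $I_{s+m},I_{s+m+1},\dots$ depend only on returns after $s$. Their initial run of ones has mean length $\sum_ju_j\le(m+1)/2$. The difference $t-s$ exceeds this length by at most $m$.

(b) For $y>0$, apply (3) with $j=1$ to $\{g>y\}$ and to $\{g<-y\}$; null sets need no argument. Exactly one of $g_0,g_1$ exceeds $y$ with probability at least $2P(g_0>y)/(m+1)$, and similarly below $-y$. Integrate over $y$ and add. Equality holds for the sign of the largest return in modulus when $F\in\mathcal S$. □

### 3.2. Longest Holding Time: Several Stocks.

Here the returns may be skewed, have any drift, and be dependent across stocks.

**(A3)** The vectors $\xi_t$ are i.i.d. with exchangeable coordinates. For every permutation $\gamma$, $f(\gamma\xi_1,\dots,\gamma\xi_m)=\gamma(f(\xi_1,\dots,\xi_m))$ almost surely.

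**THEOREM 3.3.** *Under* (A3), *the mean holding time of a rotation rule satisfies*

$$\frac1c\le\frac{d\,(m+1)}{2(d-1)}.$$

*If $\xi_t$ has a density, equality holds for the rule that selects the stock with the largest one-day return in the window.*

**Proof.** Let $n=m+1$. Choose $\gamma$ uniformly among the permutations without fixed points, independently of the returns. For each $i$, $\gamma(i)$ is uniform on the other $d-1$ stocks. Put $\tilde\xi_t=\xi_t$ for $1\le t\le n$ and $\tilde\xi_{t+n}=\gamma\tilde\xi_t$ for $t\in\mathbb Z$. Let $\tilde f_t$ be the resulting selections.

Given $\gamma$, any $n$ consecutive terms of $\tilde\xi$ have the law of $(\xi_1,\dots,\xi_n)$. Hence, for each $t$, the pair $(\tilde f_t,\tilde f_{t+1})$ has the law of $(f_0,f_1)$ and is independent of $\gamma$.

Let $N$ count the $t\in\{1,\dots,n\}$ with $\tilde f_t\ne\tilde f_{t+1}$, so that $EN=nc$. Since $\tilde f_{n+1}=\gamma(\tilde f_1)\ne\tilde f_1$, we have $N\ge1$ almost surely. If $N=1$, the only change leads from $\tilde f_1$ to $\gamma(\tilde f_1)$. Therefore

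$$P(N=1)\le\sum_{t=1}^nP\big(\tilde f_{t+1}=\gamma(\tilde f_t)\big)=\frac{nc}{d-1}.$$

It follows that $nc\ge2-P(N=1)\ge2-nc/(d-1)$, which is the asserted bound.

For the rule in the statement, the selected day changes with probability $2/(m+1)$. By exchangeability, the best stock of each day is uniform and independent of the size of that day's best return. Thus $c=2(1-1/d)/(m+1)$. □

### 3.3. Dependence on the Noise.

From now on in this section, we consider the log price rule with i.i.d. returns. Two consecutive signals can be written as

$$Y^-=\sum_{j=0}^{m-1}(j+1)\xi_j,\qquad Y=R+m\xi_m,\qquad R=\sum_{j=0}^{m-1}j\xi_j.$$

Then

$$Y-Y^-=m\xi_m-\sum_{j=0}^{m-1}\xi_j. \tag{5}$$

If $|R|<m|\xi_m|$, reversing the sign of $\xi_m$ reverses that of $Y$ and leaves $Y^-$ unchanged. Hence

$$c_m(F)\ge\tfrac12P(|R|<m|\xi_m|)\qquad\text{for }F\in\mathcal S. \tag{6}$$

Define

$$W=\Big(\sum_{j=0}^{m-1}\xi_j^2\Big)^{1/2},\qquad \|\xi\|=\Big(\sum_{j=0}^{m}\xi_j^2\Big)^{1/2},\qquad Q_m=\frac{\sum_{j=0}^m|\xi_j|}{\|\xi\|}.$$

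The ratio $Q_m$ lies between $1$ and $\sqrt{m+1}$, and is close to $1$ when a single day dominates the window. We shall use

$$E\frac{|\xi_m|}{\|\xi\|}=\frac{EQ_m}{m+1},\qquad \min\Big\{1,\frac{|\xi_m|}W\Big\}\le\frac{\sqrt2\,|\xi_m|}{\|\xi\|}. \tag{7}$$

Let $\mathcal G$ be the $\sigma$-algebra generated by $\xi_m$ and the order statistics of $\xi_0,\dots,\xi_{m-1}$.

**LEMMA 3.4.** *Let $m\ge2$, and let $F$ be atomless with median zero. If $J$ is a $\mathcal G$-measurable interval, possibly empty, of length $|J|$, then*

$$P(Y^-\in J)\le\frac Km+K\,E\min\Big\{1,\frac{|J|}{mW}\Big\}.$$

**Proof.** We use the following consequence of [11, Lemma 4]. If $\sum_{i=1}^mw_i=0$, $\sum_{i=1}^mw_i^2=1$, and $\pi$ is a uniform permutation of $\{1,\dots,m\}$, then $\sum_iw_i\pi(i)$ lies in any given interval of length $2$ with probability at most $K/m$.

Let $\bar\xi=m^{-1}\sum_{j<m}\xi_j$ and $V^2=\sum_{j<m}(\xi_j-\bar\xi)^2$. Then $V>0$ almost surely. Given $\mathcal G$, the variable $Y^-$ has the form $V\sum_iw_i\pi(i)$ plus a constant. Covering $J$ by intervals of length $2V$ gives

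$$P(Y^-\in J\mid\mathcal G)\le\min\Big\{1,\frac Km\Big(1+\frac{|J|}V\Big)\Big\}.$$

By Chebyshev's inequality, outside a $\mathcal G$-measurable event of probability at most $4/m$, each sign occurs at least $m/4$ times among $\xi_0,\dots,\xi_{m-1}$. In that case, as in [11, Claim 8], $V^2\ge m\bar\xi^2/4$, and so $W^2=V^2+m\bar\xi^2\le5V^2$. The lemma follows. □

**THEOREM 3.5.** *There is an absolute constant $K$ such that, for all $m\ge1$ and all $F\in\mathcal S$,*

$$\frac{m+1}{K\,EQ_m}\le H_m(F)\le\frac{K(m+1)}{EQ_m}.$$

**Proof.** Write $c=c_m(F)$ and $q=EQ_m/(m+1)$. We must show that $c/K\le q\le Kc$. Both numbers lie in $[1/(m+1),1]$, the first by Theorem 3.1. We may therefore assume $m\ge5$.

(i) A trade forces $Y^-$ into the interval with endpoints $0$ and $Y^--Y$, which is $\mathcal G$-measurable by (5). Conditioning on the moduli shows that $E\big[|\sum_{j<m}\xi_j|/W\big]\le1$. Lemma 3.4 and (7) then give $c\le K/m+Kq$, and hence $c\le Kq$.

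(ii) For the converse, let $k=\lfloor m/2\rfloor$, $R_0=\sum_{j=0}^{2k-1}j\xi_j$, and $\Psi(r)=P(|R_0|<mr)$. We first show that

$$c\ge\tfrac18E\Psi(|\xi_m|). \tag{8}$$

For even $m$, $R=R_0$, and (8) follows from (6). For odd $m$, $R=R_0+(m-1)\xi_{m-1}$. Given $|\xi_m|=r$, we have $|R|<mr$ if $|R_0|<mr$, $|\xi_{m-1}|\le r$, and $R_0\xi_{m-1}<0$. This event has probability $\frac12\Psi(r)P(|\xi_0|\le r)$. Both factors increase with $r$, and $P(|\xi_0|\le|\xi_m|)=1/2$. Chebyshev's association inequality and (6) give (8).

(iii) We estimate $\Psi(r)$ by matching even days against odd days. The vectors

$$Z=(\xi_0,\xi_2,\dots,\xi_{2k-2}),\qquad Z'=(\xi_1,\xi_3,\dots,\xi_{2k-1})$$

are i.i.d. With $a(z)=\sum_{l=0}^{k-1}2l\,z_l$ and $b(z)=\sum_{l=0}^{k-1}z_l$,

$$R_0=a(Z)+a(Z')+b(Z').$$

Fix $r>0$. Using the Euclidean norm, let $B_0=\{|z|\le r\}$ and $B_i=\{2^{i-1}r<|z|\le2^ir\}$ for $i\ge1$. Put $p_i=P(Z\in B_i)$ and

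$$G_i=\{z\in B_i:\ |a(z)|\le2^{i+1}mr,\ |b(z)|\le2^{i+1}r\}.$$

Given the moduli of $Z$, the variables $a(Z)$ and $b(Z)$ are centered, with variances at most $m^2|Z|^2$ and $|Z|^2$. Hence $P(Z\in G_i)\ge p_i/2$.

Divide $[-2^{i+1}mr,2^{i+1}mr]$ into $2^{i+3}$ intervals of length $mr/2$. The vectors $Z$ and $-Z'$ are i.i.d. By the Cauchy–Schwarz inequality, with probability at least $(p_i/2)^22^{-i-3}$ both belong to $G_i$ and their images under $a$ fall in the same interval. On this event, $|R_0|\le mr/2+2^{i+1}r$.

Let $L$ be the largest integer with $2^L<m/4$. For $0\le i\le L$ these events are disjoint, and each implies $|R_0|<mr$. Therefore

$$\Psi(r)\ge\frac1{32}\sum_{i=0}^L2^{-i}p_i^2. \tag{9}$$

Let $P_i=p_0+\dots+p_i$. The sequence $2^{-i/2}P_i$ is the convolution of the sequences $2^{-i/2}p_i$ and $2^{-i/2}$, $i\ge0$. Since $(1-2^{-1/2})^{-2}<12$, Young's inequality yields

$$\sum_{i=0}^L2^{-i}P_i^2\le12\sum_{i=0}^L2^{-i}p_i^2.$$

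Splitting according to the shell that contains the longer of $Z$ and $Z'$, and using (9), we obtain

$$E\min\Big\{1,\frac r{\max(|Z|,|Z'|)}\Big\}\le\sum_{i=0}^L2^{1-i}P_i^2+2^{-L}\le768\,\Psi(r)+\frac8m.$$

Now take $r=|\xi_m|$, which is independent of $(Z,Z')$. The minimum on the left is then at least $|\xi_m|/\|\xi\|$. By (7) and (8), $q\le6144\,c+8/m$. Finally, Theorem 3.1 gives $8/m\le16c$. □

Below, $\asymp$ means that the ratio of the two sides stays between positive constants, which may depend on $F$.

**COROLLARY 3.6.** *Fix $F\in\mathcal S$ and let $m\to\infty$. If $F$ has finite variance, then $H_m(F)\asymp\sqrt m$. Otherwise $H_m(F)/\sqrt m\to\infty$. If $P(|\xi_0|>x)\sim Cx^{-\alpha}$ with $C>0$, then*

$$H_m(F)\asymp\begin{cases}m^{1/\alpha},&1<\alpha<2,\\ m/\ln m,&\alpha=1,\\ m,&0<\alpha<1.\end{cases}$$

**Proof.** Let $n=m+1$. With finite variance, $Q_m/\sqrt n\to E|\xi_0|/(E\xi_0^2)^{1/2}$ almost surely. In general, if $N_M$ of the $n$ moduli exceed $M$, then

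$$Q_m/\sqrt n\le M\sqrt n/\|\xi\|+\sqrt{N_M/n}.$$

With infinite variance, letting $n\to\infty$ and then $M\to\infty$ shows that $Q_m/\sqrt n\to0$. Bounded convergence and Theorem 3.5 give the first two assertions.

For the last one, use the identity

$$EQ_m=\frac n{\sqrt\pi}\int_0^\infty s^{-1/2}\,E\big[|\xi_0|e^{-s\xi_0^2}\big]\,\big(Ee^{-s\xi_0^2}\big)^m\,ds.$$

Any range $s\ge s_0>0$ contributes an exponentially small amount. As $s\to0$, we have $1-Ee^{-s\xi_0^2}\asymp s^{\alpha/2}$. In the three cases, $E[|\xi_0|e^{-s\xi_0^2}]$ has order $1$, $\ln(1/s)$, and $s^{(\alpha-1)/2}$, respectively. Hence $EQ_m$ has order $m^{1-1/\alpha}$, $\ln m$, and $1$. □

### 3.4. Shortest Holding Time.

The next result identifies the other end of the range. Its upper bound on the trading rate needs no symmetry, and the law may vary with $m$.

**THEOREM 3.7.** *We have*

$$\lim_{m\to\infty}\sqrt m\sup_{F\text{ atomless}}c_m(F)=\lim_{m\to\infty}\sqrt m\sup_{F\in\mathcal S}c_m(F)=\sqrt{\frac3{2\pi}}.$$

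*In particular, $\inf_{F\in\mathcal S}H_m(F)\sim\sqrt{2\pi m/3}$.*

**Proof.** (i) Let $F$ be atomless, let $m\ge2$, and fix $\delta\in(0,1/2)$. Translate and rescale the returns so that their median is zero and $P(|\xi_0|>1)=\delta$. A trade now means that the signal crosses some deterministic level $y$. Let $\nu$ and $v$ be the conditional mean and variance of $\xi_0$ given $|\xi_0|\le1$. Put

$$D=\sum_{j=0}^{m-1}(\xi_j-\nu),\qquad e_m=\sqrt{\frac\delta m}+\frac1{\delta m}.$$

By (5), $Y-Y^-=m(\xi_m-\nu)-D$. A trade therefore implies $Y^-\in J_1\cup J_2$. Here $J_1$ is the closed interval joining $y$ to $y'=y-m(\xi_m-\nu)$, and $J_2$ joins $y'$ to $y'+D$. Both are $\mathcal G$-measurable.

Let $N$ count the $j<m$ with $|\xi_j|>1$. Chebyshev's inequality gives

$$P(W^2<\delta m/2)\le P(N<\delta m/2)\le4/(\delta m). \tag{10}$$

The terms of $D$ with $|\xi_j|\le1$ form a centered sum of variance at most $m$. The other terms satisfy $|\xi_j-\nu|\le2|\xi_j|$, so their sum is at most $2\sqrt N\,W$ in modulus. Since $E\sqrt N\le\sqrt{\delta m}$, Lemma 3.4 and (10) yield

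$$P(Y^-\in J_2)\le Ke_m. \tag{11}$$

By exchangeability and the Cauchy–Schwarz inequality,

$$E\Big[\frac{|\xi_m|}{\|\xi\|};\,|\xi_m|>1\Big]=\frac1{m+1}E\sum_{j=0}^m\frac{|\xi_j|\mathbf 1\{|\xi_j|>1\}}{\|\xi\|}\le\sqrt{\frac\delta{m+1}}.$$

Hence Lemma 3.4 and (7) give

$$P(Y^-\in J_1,\ |\xi_m|>1)\le Ke_m. \tag{12}$$

It remains to bound $\beta=P(Y^-\in J_1,\ |\xi_m|\le1)$. Note that $E[|\xi_m-\nu|;|\xi_m|\le1]\le\sqrt v$. If $v<\delta^2$, Lemma 3.4 and (10) give $\beta\le Ke_m$.

(ii) Suppose that $v\ge\delta^2$. We use Selberg's majorant [12]. For a closed interval $J$ and $\Lambda>0$, there is a continuous integrable $h\ge\mathbf 1_J$ with $\int h=|J|+2\pi/\Lambda$ such that $\int h(x)e^{-itx}dx=0$ for $|t|>\Lambda$. Take $\Lambda=2\pi/\delta^2$, and let $\varphi$ be the characteristic function of $\xi_0$. Fourier inversion gives

$$P(Y^-/m\in J)\le\frac{|J|+\delta^2}{2\pi}\int_{-\Lambda}^{\Lambda}\prod_{j=1}^m|\varphi(jt/m)|\,dt. \tag{13}$$

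In the identity $1-|\varphi(s)|^2=E[1-\cos s(\xi_0-\xi_1)]$, retain only the event $\{|\xi_0|\le1,|\xi_1|\le1\}$. Since $1-\cos x\ge\frac12x^2(1-x^2/12)$, we obtain $1-|\varphi(s)|^2\ge(1-\delta)^3vs^2$ for $|s|\le\sqrt\delta$. Thus

$$|\varphi(s)|\le\exp\big(-\tfrac12(1-\delta)^3vs^2\big),\qquad|s|\le\sqrt\delta. \tag{14}$$

For $|t|\le\sqrt\delta$, the product in (13) is at most $\exp(-(1-\delta)^3vmt^2/6)$. For $\sqrt\delta<|t|\le\Lambda$, apply (14) to the factors with $j\le m\sqrt\delta/\Lambda$. Because $vt^2\ge\delta^3$, the product is at most $e^{-\kappa m}$ for $m\ge m_0$, where $\kappa>0$ and $m_0$ depend only on $\delta$.

The interval $J_1$ is independent of $Y^-$, and $\sqrt v+\delta^2\le(1+\delta)\sqrt v\le2$. Averaging (13) over $\xi_m$, with $J=J_1/m$, gives

$$\beta\le\frac{1+\delta}{(1-\delta)^{3/2}}\sqrt{\frac3{2\pi m}}+\Lambda e^{-\kappa m}.$$

Combining the two cases with (11) and (12), we find

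$$\limsup_{m\to\infty}\sqrt m\sup_{F\text{ atomless}}c_m(F)\le\frac{1+\delta}{(1-\delta)^{3/2}}\sqrt{\frac3{2\pi}}+K\sqrt\delta.$$

Letting $\delta\to0$ proves the upper bound.

(iii) For the lower bound, let $F$ be uniform on $[-1-\delta,-1]\cup[1,1+\delta]$. Its variance is $\sigma^2\le(1+\delta)^2$. Its characteristic function $\varphi$ is square integrable, satisfies $\sup_{|s|\ge1/2}|\varphi(s)|<1$, and obeys $|\varphi(s)|\le e^{-\kappa's^2}$ on $[-1,1]$ for some $\kappa'>0$.

The characteristic function of $R/m$ is $\psi_m(t)=\prod_{j<m}\varphi(jt/m)$. We have $\psi_m(t/\sqrt m)\to e^{-\sigma^2t^2/6}$, with domination by $e^{-\kappa't^2/8}$ for $|t|\le\sqrt m$. Also, $\int_{|t|>1}|\psi_m|$ is exponentially small. Indeed, among the factors with $j\ge m/2$, the product of two has bounded integral, and the others are uniformly bounded away from one in modulus.

By Fourier inversion, $\sqrt m$ times the density of $R/m$ tends to $\sigma^{-1}\sqrt{3/(2\pi)}$, uniformly on $[-1,1]$. Since $|\xi_m|\ge1$, (6) gives

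$$\liminf_{m\to\infty}\sqrt m\,c_m(F)\ge\frac1{1+\delta}\sqrt{\frac3{2\pi}}.$$

Letting $\delta\to0$ completes the proof. □

## 4. Numerics.

Table 1 compares the bounds for $m=10$ with the holding days reported in [3, Tables 1–3], divided by the 91 stocks. The Gaussian entry uses the cosine formula with $\varrho=2(m-1)/(2m+1)=6/7$.

**Table 1.** *Mean holding times in days*

| Source | Days |
|---|---|
| Log price rule, centered Gaussian returns | 5.81 |
| Bound of Theorem 3.1 | 11 |
| Bound of Corollary 3.2(a) | 15.5 |
| Moving average rule, three periods in [3] | 8.2, 10.9, 8.5 |
| Threshold rule, three periods in [3] | 50.3, 47.5, 43.9 |

The experiment in [3] records the first trade after a fixed date, so Corollary 3.2(a) is the bound that matches its design. The table is an illustration and not a test, since actual returns need not satisfy (A1). It does show that, under (A1) and (A2), no rule with a ten-day memory has a mean holding time near that of the threshold rule. A threshold rule is not subject to these bounds because it remembers the purchase price indefinitely.

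## 5. Further Remarks.

### 5.1. Regime Switching.

Let $\xi_t=\mu(\alpha_t)+\sigma(\alpha_t)\varepsilon_t$, where $\alpha$ is a stationary finite Markov chain and the $\varepsilon_t$ are independent standard normal variables, independent of $\alpha$. Suppose that $\mu(\cdot)\le0$ and $\sigma(\cdot)>0$.

For either moving average rule, $I_0$ and $I_m$ are independent given $\alpha$, and $P(I_m=1\mid\alpha)\le1/2$. Hence

$$u_1/2\le P(I_0=1,I_m=0)\le m(u_1-u_2),$$

so $H\le2m$.

In this model the elementary bound is sharp. Take $\mu\equiv0$, let $\alpha$ cycle through $m$ states, and let the volatility of one state tend to infinity. In the limit, the log price rule follows a fair sign that is renewed every $m$ days, so $H\to2m$.

### 5.2. Skewed Returns.

Symmetry cannot be replaced by a condition on the mean. For $m\ge2$, let $\xi_t=1$ with probability $p=2^{-1/m}$ and $\xi_t=-m^2$ otherwise. The mean return is negative. The log price rule holds the stock exactly when the window contains no loss, so $u_1=1/2$ and $u_2=p/2$. Thus

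$$H=\frac1{1-2^{-1/m}}>m+1,$$

and $H\sim m/\ln2\approx1.44m$.

### 5.3. Concluding Remarks.

For i.i.d. atomless returns symmetric about zero, the mean holding time of the log price rule has supremum $m+1$ and infimum $(1+o(1))\sqrt{2\pi m/3}$. The supremum is approached when one day dominates each window. The infimum is approached, for large $m$, when all daily moves have nearly the same size. Between these extremes, $EQ_m$ determines the order. We have not found the exact infimum for a general fixed $m$, the best constants in Theorem 3.5, or the best decay rate of $u_j$ under (A1) and (A2).
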